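# A Short Completeness Proof for Relative Likelihood in Partially-Ordered Preferential Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern lifted a partial preorder on worlds to a relation "more likely than" on sets of worlds, and axiomatized the resulting logic of unnested comparisons. We give a short, self-contained proof that his axiomatization is sound and complete. The proof builds a canonical model whose order is defined by set inclusion and membership alone. It requires no trees, no translation into conditional logic, and no reduction to the finite case. It satisfies every consistent set of formulas, provided that the empty structure is allowed, as the original theorem also requires. The same construction proves Halpern's representation theorem for finite algebras, under the necessary assumption that every nonempty set is more likely than the empty set. For an algebra with $n$ atoms, it needs $2^n$ worlds per atom in place of $2^{n^n}$.

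## 1. Introduction

A partial preorder on a set of worlds can record which worlds are at least as likely as which others, while leaving some pairs unranked. To interpret the statement $\varphi \gg \psi$, read "$\varphi$ is more likely than $\psi$", the preorder must be lifted to sets of worlds. Lewis (1973) did this for total preorders. Halpern (1997) treated partial preorders, and his main theorem (Theorem 3.1 of that paper) says that a system AX is sound and complete for them. Its characteristic axiom is

$$((\varphi_1 \vee \varphi_2) \gg \varphi_3) \wedge ((\varphi_1 \vee \varphi_3) \gg \varphi_2) \Rightarrow (\varphi_1 \gg (\varphi_2 \vee \varphi_3)).$$

The difficulty in proving completeness is to recover an order on worlds from an order on sets. Halpern labels worlds by trees, and establishes the existence of suitable trees through a marking procedure and a double induction. He remarks that the usual canonical model technique appears not to apply. He also reports a second proof, due to Lehmann, which translates the problem into conditional logic and leaves the construction to the representation theorem of Kraus, Lehmann, and Magidor (1990).

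We show that a canonical model can be built and verified directly. The idea is to read the displayed axiom as permission to *move* $\varphi_2$ from the left side of a comparison to the right. We call a set *negligible beside $X$* if it can be so moved whenever $X$ remains on the left. Finite unions of negligible sets are then negligible, because the sets can be moved one at a time. A world is a pair $(a,X)$, where $a$ avoids all the sets negligible beside $X$. Each direction of the verification now takes one move. The use of pairs as worlds comes from earlier work on conditionals, which we discuss in Section 4.

The only results we assume are the compactness theorem for propositional logic and Lindenbaum's lemma. We do not revisit the easier case of total preorders.

Section 2 constructs the order on worlds, and Section 3 deduces the main theorem. Section 4 compares the argument with earlier ones, and Section 5 concludes. Two routine proofs are given in Appendix A; completeness depends on neither.

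## 2. From Orders on Sets to Orders on Worlds

Let $\succeq$ be a *partial preorder* on $W$, that is, a reflexive and transitive relation. We write $u \succ v$ when $u \succeq v$ holds and $v \succeq u$ fails. Every strict partial order (irreflexive, transitive relation) arises in this way, from its union with equality. Halpern's lifting is the following.

**Definition 2.1:** A world $u$ *dominates* $V \subseteq W$ if there is no $v \in V$ with $v \succ u$. For $U,V \subseteq W$, we put $U \succ^s V$ if $U \neq \emptyset$ and every $v \in V$ has some $u \in U$ that dominates $V$ and satisfies $u \succ v$. ∎

Let $\mathcal F$ be an algebra of subsets of a set $S$, so that $\mathcal F$ contains $S$ and is closed under complements and finite unions. Let $\rhd$ be a binary relation on $\mathcal F$. Call $N \in \mathcal F$ *null* if $N \rhd \emptyset$ fails. With all sets ranging over $\mathcal F$, we say that $\rhd$

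- is *orderly* if $U \rhd V$, $U \subseteq U'$, and $V' \subseteq V$ imply $U' \rhd V'$;
- is *qualitative* if $(V_1 \cup V_2) \rhd V_3$ and $(V_1 \cup V_3) \rhd V_2$ imply $V_1 \rhd (V_2 \cup V_3)$;
- *ignores null sets* if, for null $N$, $(U \cup N) \rhd V$ implies $U \rhd (V \cup N)$.

The first two terms are Halpern's. The third condition holds trivially when $\emptyset$ is the only null set. We need it because a consistent theory may declare some truth assignments impossible.

**Proposition 2.2:** *For every partial preorder on a set $W$, the relation $\succ^s$ on $2^W$ is irreflexive, orderly, and qualitative, and its only null set is $\emptyset$.*

**Proof:** See Appendix A. ∎

We now prove a converse. Call $\mathcal F$ *compact* if every cover of a member of $\mathcal F$ by members of $\mathcal F$ has a finite subcover. Finite algebras are compact. So is the algebra of sets of truth assignments definable by propositional formulas; this is the compactness theorem.

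Fix a compact algebra $\mathcal F$ and an irreflexive, orderly, qualitative relation $\rhd$ on it that ignores null sets.

**Definition 2.3:** For $N,X \in \mathcal F$, we say that $N$ is *negligible beside $X$* if, for all $U,V \in \mathcal F$ with $U \supseteq X$,

$$(U \cup N) \rhd V \quad\text{implies}\quad U \rhd (V \cup N).$$

We refer to a use of this implication as *moving $N$*. ∎

The worlds and their order are given by

$$W = \{(a,X) \in S \times \mathcal F : a \text{ belongs to no set negligible beside } X\},$$

$$(b,Y) \succ (a,X) \quad\text{iff}\quad X \cup \{a\} \subseteq Y \text{ and } b \notin Y.$$

The relation $\succ$ is irreflexive, since $a$ cannot be both inside and outside $X$. It is transitive, since $(c,Z) \succ (b,Y) \succ (a,X)$ gives $X \cup \{a\} \subseteq Y \subseteq Z$ and $c \notin Z$.

For $U \in \mathcal F$, let $U^* = \{(a,X) \in W : a \in U\}$. If $(b,Y) \succ (a,X)$, then $b \notin X$. In other words,

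$$\text{no world above } (a,X) \text{ belongs to } X^*. \tag{1}$$

**Lemma 2.4:** *Let $N,X \in \mathcal F$.*

*(a) If $N$ is null or $X \rhd N$, then $N$ is negligible beside $X$.*

*(b) If there is no $a \in N$ with $(a,X) \in W$, then $N$ is negligible beside $X$.*

**Proof:** Suppose that $U \supseteq X$ and $(U \cup N) \rhd V$. We must show that $U \rhd (V \cup N)$.

(a) For null $N$, this holds because $\rhd$ ignores null sets. If $X \rhd N$, orderliness gives $(U \cup V) \rhd N$, and the qualitative property gives the conclusion.

(b) By the definition of $W$, the sets negligible beside $X$ cover $N$. By compactness, finitely many of them do, say $N_1,\dots,N_k$, where $k \geq 0$. Orderliness gives $(U \cup N_1 \cup \dots \cup N_k) \rhd V$. Moving the $N_i$ one at a time gives $U \rhd (V \cup N_1 \cup \dots \cup N_k)$, so $U \rhd (V \cup N)$ by orderliness. ∎

**Theorem 2.5:** *Let $\mathcal F$ be a compact algebra, and let $\rhd$ be an irreflexive, orderly, qualitative relation on $\mathcal F$ that ignores null sets. With $(W,\succ)$ as above, for all $U,V \in \mathcal F$,*

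$$U \rhd V \quad\text{iff}\quad U^* \succ^s V^*.$$

**Proof:** Suppose that $U^* \succ^s V^*$. By (1), no world of the form $(a,U)$ can belong to $V^*$. So $V$ is negligible beside $U$, by Lemma 2.4(b). Since $U^* \neq \emptyset$, Lemma 2.4(a) shows that $U$ is not null. Hence $(U \cup V) \rhd \emptyset$ by orderliness, and moving $V$ gives $U \rhd V$.

Conversely, suppose that $U \rhd V$. We claim that, for each $X \in \mathcal F$,

$$\text{if } X \rhd V \text{ fails, there is a world } (b,Y) \text{ with } Y = X \cup V \text{ and } b \in U - Y. \tag{2}$$

If there is no such world, then $U-Y$ is negligible beside $Y$, by Lemma 2.4(b). Orderliness gives $(Y \cup (U-Y)) \rhd V$. Moving $U-Y$ and using orderliness again, we get $Y \rhd V$, that is, $(X \cup V) \rhd V$. The qualitative property, with $V_1 = X$ and $V_2 = V_3 = V$, now gives $X \rhd V$. This proves (2).

We cannot have $\emptyset \rhd V$, since orderliness would give $V \rhd V$. So (2), with $X = \emptyset$, shows that $U^* \neq \emptyset$.

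Finally, let $(a,X) \in V^*$. As $a \in V$, the set $V$ is not negligible beside $X$, so $X \rhd V$ fails by Lemma 2.4(a). The world $(b,Y)$ supplied by (2) belongs to $U^*$ and is above $(a,X)$. It dominates $V^*$ by (1), because $V^* \subseteq Y^*$. Thus $U^* \succ^s V^*$. ∎

**Example 2.6:** Halpern uses the following relation to show that points may have to be duplicated. Let $S = \{a,b,c\}$ and $\mathcal F = 2^S$. The comparisons that hold are $\{b,c\} \rhd \{a\}$, $S \rhd \{a\}$, and $U \rhd \emptyset$ for all nonempty $U$. Here $W$ consists of all pairs except $(a,\{b,c\})$ and $(a,S)$. Each copy of $a$ lies below $(c,\{a,b\})$ or $(b,\{a,c\})$. However, $(a,\{b\})$ lies below no copy of $b$, and $(a,\{c\})$ lies below no copy of $c$. So $b$ and $c$ together are more likely than $a$, although neither is by itself. ∎

Theorem 2.5 also yields the representation theorem on which the original proof rests (Halpern, 1997, Theorem 2.10(b)), with a smaller bound. An *atom* of a finite algebra is a minimal nonempty member.

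**Corollary 2.7:** *Let $\mathcal F$ be a finite algebra of subsets of $W_0$, each of whose atoms has at least $|\mathcal F|$ elements. Let $\rhd$ be an irreflexive, orderly, qualitative relation on $\mathcal F$ such that $U \rhd \emptyset$ for all nonempty $U \in \mathcal F$. Then there is a partial preorder on $W_0$ for which $\succ^s$ agrees with $\rhd$ on $\mathcal F$.*

**Proof:** See Appendix A. ∎

With $n$ atoms, the corollary asks for $2^n$ elements per atom, where Halpern asks for $2^{n^n}$. The condition $U \rhd \emptyset$ is absent from his statement, but it is necessary, since $\succ^s$ always satisfies it. Without it, the empty relation would be a counterexample.

## 3. The Logic of Relative Likelihood

Let $\Phi$ be any set of primitive propositions. The language $\mathcal L$ consists of the Boolean combinations of formulas $\varphi \gg \psi$, where $\varphi$ and $\psi$ are propositional formulas over $\Phi$. We abbreviate $\neg(\neg\varphi \gg \mathit{false})$ to $K\varphi$.

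A *preferential structure* $M = (W,\succeq,\pi)$ consists of a set $W$, finite or infinite, a partial preorder on $W$, and a map $\pi$ from worlds to truth assignments. Let $[\![\varphi]\!]_M$ be the set of worlds $w$ such that $\pi(w)$ satisfies $\varphi$. Then $M \models \varphi \gg \psi$ means that $[\![\varphi]\!]_M \succ^s [\![\psi]\!]_M$, and the Boolean connectives have their usual meaning.

Halpern's system AX has the following axioms and rule.

**L1.** Every instance in $\mathcal L$ of a propositional tautology

**L2.** $\neg(\varphi \gg \varphi)$

**L3.** $((\varphi_1 \vee \varphi_2) \gg \varphi_3) \wedge ((\varphi_1 \vee \varphi_3) \gg \varphi_2) \Rightarrow (\varphi_1 \gg (\varphi_2 \vee \varphi_3))$

**L4.** $(K(\varphi \Rightarrow \varphi') \wedge K(\psi' \Rightarrow \psi) \wedge (\varphi \gg \psi)) \Rightarrow (\varphi' \gg \psi')$

**Gen.** $K\varphi$, whenever $\varphi$ is a propositional tautology

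**MP.** From $\sigma$ and $\sigma \Rightarrow \tau$, infer $\tau$

**Theorem 3.1:** *AX is sound and complete for $\mathcal L$ with respect to preferential structures, the empty structure included. Moreover, every AX-consistent set of formulas of $\mathcal L$ is satisfied in some preferential structure.*

**Proof:** For soundness, note that $M \models K\varphi$ iff $[\![\neg\varphi]\!]_M = \emptyset$. So Gen is valid, and L4 expresses orderliness. Thus L2, L3, and L4 are valid by Proposition 2.2. Clearly L1 is valid and MP preserves validity.

For completeness, it suffices to prove the last assertion. By Lindenbaum's lemma, a consistent set extends to a maximal consistent set $\Gamma$. Let $S$ be the set of all truth assignments to $\Phi$, and let $[\varphi]$ be the set of those that satisfy the propositional formula $\varphi$. The sets $[\varphi]$ form a compact algebra $\mathcal F$. Put

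$$[\varphi] \rhd [\psi] \quad\text{iff}\quad (\varphi \gg \psi) \in \Gamma.$$

If $[\varphi] \subseteq [\varphi']$ and $[\psi'] \subseteq [\psi]$, then Gen supplies the first two premises of L4. Hence $\rhd$ is well defined and orderly. It is irreflexive by L2 and qualitative by L3.

To see that $\rhd$ ignores null sets, note that $K\chi \in \Gamma$ iff $[\neg\chi]$ is null. If $[\nu]$ is null, then by orderliness so are its subsets in $\mathcal F$. Hence $\Gamma$ contains $K((\varphi \vee \nu) \Rightarrow \varphi)$ and $K((\psi \vee \nu) \Rightarrow \psi)$. By L4, $[\varphi \vee \nu] \rhd [\psi]$ then implies $[\varphi] \rhd [\psi \vee \nu]$.

Now take $(W,\succ)$ from Theorem 2.5. Let $\succeq$ be the union of $\succ$ with equality, and let $\pi(a,X) = a$. In the resulting structure $M$, we have $[\![\varphi]\!]_M = [\varphi]^*$. Therefore $M \models \varphi \gg \psi$ iff $(\varphi \gg \psi) \in \Gamma$. Since $\Gamma$ is maximal consistent, this equivalence extends to Boolean combinations, so $M$ satisfies $\Gamma$. ∎

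A single consistent formula has a finite model: apply the construction over just the primitive propositions that occur in it, and give the others arbitrary values.

Halpern's definition does not exclude $W = \emptyset$, and his theorem needs this case. Indeed, $\mathit{true} \gg \mathit{false}$ holds in exactly the nonempty structures, so by soundness AX does not prove it. Adding this formula as an axiom gives a sound and complete system for nonempty structures, by the same proof.

## 4. Related Work

We compare the argument with the two earlier proofs known to us, and then with a related construction in choice theory.

Halpern (1997) reduces to a finite algebra and labels worlds by *minimal-pair trees*. To refute a comparison, he must produce a tree that avoids a given set of atoms. His proof uses five auxiliary lemmas, a marking procedure, and a nested induction over covers of nodes. In our construction the set to be avoided is simply recorded in the world, and (1) does the corresponding job. The qualitative property itself is due to Friedman and Halpern (2001).

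Lehmann's proof, reported by Halpern (1997), is the closer of the two to ours. To write it out, one must translate between $\gg$ and the conditional, derive the rules of preferential reasoning from AX, and prove the representation theorem of Kraus et al. (1990). In that theorem, a state is a pair $(m,\alpha)$, where $m$ is a normal world for the formula $\alpha$. It is preferred to $(n,\beta)$ when $\alpha$ is a default consequence of $\alpha \vee \beta$ and $m$ falsifies $\beta$. Because the order refers to the consequence relation, its transitivity depends on derived rules. Further lemmas identify the minimal states and establish the smoothness condition.

We take three ideas from that proof: pairing a point with a set, finding the point by compactness, and passing to a union in order to find a better world. As we recall them, the completeness proofs for conditional logic in the tradition of Burgess (1981) and Veltman (1985) also use pairs, in some versions ordered by inclusion of their second components. We claim none of these devices as new.

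Our contribution is Definition 2.3 and the direct verification that it allows. The negligible sets are in fact just those listed in Lemma 2.4(a), since for non-null $N$ we can move $N$ in $(X \cup N) \rhd \emptyset$. Defining them by the moving rule makes closure under unions immediate, treats impossible and unlikely sets together, and supplies the step needed in both directions of Theorem 2.5. The translation, the derived rules of conditional logic, and the analysis of minimal states and smoothness all disappear. Transitivity and domination follow from the definition of the order, with no appeal to the axioms.

In choice theory, Danilov and Koshevoy (2005, Section 7) represent every path-independent choice function on a finite set by a partial order on copies of its points. They use the correspondence with convex geometries (Koshevoy, 1999), and take the copies of a point to be the maximal convex sets that omit it. To climb in their order, they add the omitted point to such a set and then extend it to another maximal set; this is the counterpart of our step (2). Marti (2021) proves that unnested conditional logic is complete for finite convex geometries, so these results offer a further route to Halpern's theorem, again through a translation. Our proof needs no convex geometry, maximal convex sets, or finiteness. On the other hand, the representation of Danilov and Koshevoy has the fewest possible worlds, and ours in general does not.

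## 5. Conclusion

We have proved Halpern's completeness theorem by a canonical model construction that needs one short lemma. The proof covers infinite sets of formulas, and the same construction lowers the bound in the finite representation theorem. It is short because L3 and L4 both allow a set to be moved across a comparison, and the worlds can be defined from that property directly.

## Appendix A. Proofs

Each result is restated before its proof.

**Proposition 2.2:** *For every partial preorder on a set $W$, the relation $\succ^s$ on $2^W$ is irreflexive, orderly, and qualitative, and its only null set is $\emptyset$.*

**Proof:** By definition, $U \succ^s \emptyset$ iff $U \neq \emptyset$, which gives the last assertion.

Write $u \sqsupseteq v$ if $u = v$ or $u \succ v$. Say that $u$ is *clear of* $V$ if no $w \sqsupseteq u$ belongs to $V$. If $u$ is clear of $V$, then so is every $u' \sqsupseteq u$. We first show that

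$$U \succ^s V \quad\text{iff}\quad U \neq \emptyset \text{ and each } v \in V \text{ has some } u \in U \text{ with } u \sqsupseteq v \text{ that is clear of } V. \tag{3}$$

A world that is clear of $V$ dominates $V$ and differs from every $v \in V$. This gives the implication from right to left. For the converse, let $v \in V$, and choose $u \in U$ that dominates $V$ with $u \succ v$. If $u \notin V$, then $u$ is clear of $V$. If $u \in V$, then $U \succ^s V$ provides $u' \in U$ with $u' \succ u$, and $u'$ is clear of $V$ because $u$ dominates $V$. This proves (3).

Orderliness is immediate from (3). So is irreflexivity, since no member of $U$ is clear of $U$.

For the qualitative property, suppose that $(V_1 \cup V_2) \succ^s V_3$ and $(V_1 \cup V_3) \succ^s V_2$. Let $v \in V_2 \cup V_3$; by symmetry, we may assume that $v \in V_2$. By (3), some $u \in V_1 \cup V_3$ with $u \sqsupseteq v$ is clear of $V_2$. If $u$ is also clear of $V_3$, put $u' = u$. Otherwise, choose $w \in V_3$ with $w \sqsupseteq u$, and use (3) to choose $u' \in V_1 \cup V_2$ with $u' \sqsupseteq w$ that is clear of $V_3$. In both cases, $u' \sqsupseteq v$ and $u'$ is clear of $V_2 \cup V_3$, which forces $u' \in V_1$.

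This also shows that $V_1 \neq \emptyset$ if $V_2 \cup V_3 \neq \emptyset$. If $V_2 \cup V_3 = \emptyset$, then $V_1 \neq \emptyset$ by either hypothesis. So (3) gives $V_1 \succ^s (V_2 \cup V_3)$. ∎

**Corollary 2.7:** *Let $\mathcal F$ be a finite algebra of subsets of $W_0$, each of whose atoms has at least $|\mathcal F|$ elements. Let $\rhd$ be an irreflexive, orderly, qualitative relation on $\mathcal F$ such that $U \rhd \emptyset$ for all nonempty $U \in \mathcal F$. Then there is a partial preorder on $W_0$ for which $\succ^s$ agrees with $\rhd$ on $\mathcal F$.*

**Proof:** Let $S$ be the set of atoms, and identify each member of $\mathcal F$ with the set of atoms that it contains. The only null set is $\emptyset$, so Theorem 2.5 applies and gives an ordered set $W \subseteq S \times \mathcal F$.

For each atom $A$, the set $A^*$ of worlds with first component $A$ has at most $|\mathcal F|$ elements. It is nonempty, because $A \rhd \emptyset$ gives $A^* \succ^s \emptyset$. So there is a map $f : W_0 \to W$ that takes each atom $A$ onto $A^*$.

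Put $u \succeq v$ iff $f(u) = f(v)$ or $f(u) \succ f(v)$. This is a partial preorder on $W_0$, and $u \succ v$ iff $f(u) \succ f(v)$. The map $f$ is onto, and $U = f^{-1}(U^*)$ for each $U \in \mathcal F$. Hence $U$ is nonempty iff $U^*$ is, and $u$ dominates $V \in \mathcal F$ iff $f(u)$ dominates $V^*$. It follows that $U \succ^s V$ iff $U^* \succ^s V^*$, which by Theorem 2.5 holds iff $U \rhd V$. ∎

## References

Burgess, J. (1981). Quick completeness proofs for some logics of conditionals. *Notre Dame Journal of Formal Logic, 22*, 76–84.

Danilov, V., & Koshevoy, G. (2005). Mathematics of Plott choice functions. *Mathematical Social Sciences, 49*(3), 245–272. Section number as in arXiv:math/0304171.

Friedman, N., & Halpern, J. Y. (2001). Plausibility measures and default reasoning. *Journal of the ACM, 48*(4), 648–685.

Halpern, J. Y. (1997). Defining relative likelihood in partially-ordered preferential structures. *Journal of Artificial Intelligence Research, 7*, 1–24.

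Koshevoy, G. A. (1999). Choice functions and abstract convex geometries. *Mathematical Social Sciences, 38*(1), 35–44.

Kraus, S., Lehmann, D., & Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence, 44*, 167–207.

Lewis, D. K. (1973). *Counterfactuals*. Harvard University Press, Cambridge, Mass.

Marti, J. (2021). Conditional logic is complete for convexity in the plane. *The Review of Symbolic Logic*, published online. Also arXiv:2006.00604.

Veltman, F. (1985). *Logics for Conditionals*. Ph.D. thesis, University of Amsterdam.
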